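# How Many Tasks Make Lying Unprofitable? The Sample Complexity of Approximately Truthful Label Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer prediction pays annotators for labels that cannot be verified, by comparing their reports on a batch of tasks. How large must the batch be if the distribution of the labels is unknown, informative reports must be rewarded, and no lie may gain more than $\epsilon$? With $C$ possible labels, the standard guarantee is $\tilde O(C^3/\epsilon^2)$ tasks. We show that for bounded payments and $C\ge3$ the answer is $\tilde\Theta(C/\epsilon)$. For the upper bound, we give a polynomial-time mechanism under which $n$ tasks limit the gain from lying to $54C/n$. This holds even if both annotators deviate and each report depends on the whole batch. The lower bound applies to every mechanism, and it needs only one annotator who applies the same noise to every task. It also determines, up to logarithmic factors, how closely a bounded and nontrivial estimator of dependence can satisfy the data processing inequality.

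## 1 Introduction

Suppose two annotators rate the same responses of a language model on a five-point scale, and nobody can check the ratings. Paying for agreement fails, because both annotators can give every response a five. Multi-task peer prediction (Dasgupta and Ghosh, 2013; Shnayder et al., 2016) pays them for the statistical dependence between their reports instead. A lie is a form of post-processing. Hence, if the expected payment obeys the data processing inequality, lying does not help (Kong and Schoenebeck, 2019).

On a finite batch this inequality is hard to satisfy exactly. The determinant mechanism of Kong (2020) satisfies it with $2C$ tasks, where $C$ is the number of labels. However, its expected payment is zero whenever the joint distribution of the labels is singular. In our example, this happens if the ratings are independent noisy views of whether a response is good or bad. Mechanisms that reward every kind of dependence allow a lie to gain a small amount $\epsilon$. For instance, the detail-free correlated agreement (CA) mechanism of Shnayder et al. (2016) achieves this with $\tilde O(C^3/\epsilon^2)$ tasks. To our knowledge, no lower bound for general mechanisms was known. How many tasks does approximate truthfulness require?

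We answer this question up to logarithmic factors, jointly in $C$ and $\epsilon$. Payments lie in $[0,1]$. To exclude flat payments, we ask that truthful reports beat uninformed ones by a constant whenever some pair of binary features of the two labels has constant covariance. We prove two bounds, summarized in Table 1.

**1) $O(C/\epsilon)$ tasks suffice.** We pay a regularized maximal covariance of the reports (Proposition 1). The usual analysis compares a payment with its population limit, and so inherits the estimation error. We compare the manipulated sample directly with the honest sample. The estimation error is common to both, and what remains is a quadratic form of rank at most $C$.

**2) $\tilde\Omega(C/\epsilon)$ tasks are necessary.** A mechanism need not estimate any particular functional, so lower bounds for estimation do not apply. We show that every bounded payment that rewards information must violate data processing on three labels. We then arrange for violations on many disjoint triples of labels to add up (Propositions 2 and 3).

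**Table 1.** Tasks needed to limit the gain from lying to $\epsilon$. Consistent strategies apply the same noise to each task. Anonymous strategies may depend on the whole batch.

| Mechanism | Deviations covered | Number of tasks |
|---|---|---|
| Detail-free CA (Shnayder et al., 2016) | both agents, consistent | $\tilde O(C^3/\epsilon^2)$ |
| Plug-in Shannon information, with range $[0,\log C]$ (via Paninski, 2003) | both agents, consistent | $O(C^2/\epsilon)$ |
| **Proposition 1** | both agents, anonymous | $O(C/\epsilon)$ |
| **Every mechanism, $C\ge3$ (Proposition 3)** | one agent, consistent | $\Omega\big(C/(\epsilon\log^4(C/\epsilon))\big)$ |

## 2 Related Works

**Approximately truthful mechanisms.** Shnayder et al. (2016) learn the scoring matrix of CA from the reports. Schoenebeck and Yu (2021) generalize this through variational representations of information measures, and Zhang and Schoenebeck (2023) consider strategies that depend on several tasks. Our payment is also variational, but its analysis does not require the scoring function to be learned accurately. Two other baselines follow from bias bounds. The bound of Paninski (2003) gives the second row of Table 1. Counting collisions estimates the quadratic information of Kong and Schoenebeck (2019) with bias $O(C/n)$, but that measure is monotone in only one agent's report, so it does not control joint deviations.

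**Exactly truthful mechanisms.** Kong (2020, 2022) constructs polynomial information measures, which have unbiased estimators. Aznag et al. (2026) and Kong (2026) study which such measures exist and how many samples they need. Frongillo (2026) analyzes the determinant mechanism under strategies that depend on the whole batch. These works concern $\epsilon=0$, and we claim nothing new for that case.

**Techniques.** The upper bound uses the semidefinite relaxation of the cut norm (Alon and Naor, 2006). It absorbs a linear fluctuation into a negative quadratic term, as in the offset analysis of Liang et al. (2015). The lower bound uses the duality between polynomial approximation and product mixtures that is standard in functional estimation (Lepski et al., 1999; Jiao et al., 2015; Wu and Yang, 2016). One component of our mixtures is used up and then restored. We call it a catalyst, after Jonathan and Plenio (1999).

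## 3 Sample Complexity of Approximately Truthful Peer Prediction

### 3.1 Multi-Task Peer Prediction

Alice and Bob each perform $n$ tasks. On task $t$ they observe signals $X_t,Y_t\in[C]$, where $C\ge2$. The pairs $(X_t,Y_t)$ are i.i.d. from a *prior* $U$, written as a matrix with one row for each of Alice's labels. The designer does not know $U$. A *mechanism* is a function $M:[C]^n\times[C]^n\to[0,1]$ that maps the reports to Alice's payment. A randomized payment can be replaced by its conditional mean. Bob's payment is treated symmetrically. Logarithms are natural, and $K$ denotes an absolute constant that may change between occurrences.

**Strategies.** A strategy is a randomized map from an agent's $n$ signals to her $n$ reports. The agents randomize independently. A strategy is

- *consistent* if it applies one column-stochastic matrix $T$ independently to every task;
- *anonymous* if permuting the signals permutes the law of the reports in the same way;
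- *uninformed* if the law of the reports does not depend on the signals.

Consistent strategies are anonymous. If each agent sees the tasks in an independent uniformly random order, then every strategy becomes anonymous.

Let $F(U)$ be Alice's expected payment when both agents are truthful. If she switches to a consistent strategy $T$, she receives $F(TU)$. We call $TU$ a *garbling* of $U$.

**Definition 1. Approximate truthfulness.** A mechanism is *$\epsilon$-truthful* if
$$F(TU)\le F(U)+\epsilon\quad\text{for all priors }U\text{ and all column-stochastic }T.\tag{1}$$
It is *jointly $\epsilon$-truthful* if, for every prior $U$, every pair of anonymous strategies has expected payment at most $F(U)+\epsilon$.

**Definition 2. Margin.** The *margin* at $U$ is $F(U)$ minus the supremum of the expected payment over pairs of anonymous strategies of which at least one is uninformed.

Joint $\epsilon$-truthfulness with a positive margin is the approximate informed truthfulness of Shnayder et al. (2016), stated in expectation and for a larger class of strategies. We prove the upper bound for this notion and the lower bound for the weaker condition (1).

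We measure the strength of a prior by
$$\kappa(U)=\max_{u,u':[C]\to\{\pm1\}}\operatorname{Cov}_U\big(u(X),u'(Y)\big)\in[0,1].$$
It vanishes exactly when the signals are independent, and it equals one when they share a uniform bit.

### 3.2 A Mechanism for $O(C/\epsilon)$ Tasks

Let $f$ and $g$ range over maps from $[C]$ to the unit ball of $\mathbb R^{2C}$. For reports $x,y\in[C]^n$, define
$$\operatorname{cov}(f,g)=\frac1n\sum_t\langle f(x_t),g(y_t)\rangle-\Big\langle\frac1n\sum_tf(x_t),\frac1n\sum_tg(y_t)\Big\rangle,$$
$$s(f,g)=\frac1{2n}\sum_t\big(\|f(x_t)\|^2+\|g(y_t)\|^2\big).$$
Both agents are paid
$$\Psi(x,y)=\max_{\lambda\in[0,1]}\ \max_{f,g}\ \big\{2\lambda\operatorname{cov}(f,g)-\lambda^2s(f,g)\big\}.\tag{2}$$

For fixed $\lambda$, the inner problem is a semidefinite program in the Gram matrix of the $2C$ vectors. The objective is $4$-Lipschitz in $\lambda$. Hence $\Psi$ can be computed to accuracy $1/n$ in time polynomial in $n$ and $C$. Such an error changes the guarantees below by at most $2/n$.

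**Proposition 1.** *For all $n\ge1$ and $C\ge2$, the payment $\Psi$ takes values in $[0,1]$ and is jointly $(54C/n)$-truthful. Its margin at every prior $U$ is at least $\kappa(U)^2-28C/n$.*

**Proof Sketch.** Take any embedding $f$ of Alice's reports and average it over the tasks on which her signal is the same. The average is an embedding of her signals, so truthful reporting already earns its value. The residual lies in a subspace of $\mathbb R^n$ of dimension at most $C$, and (2) charges for its squared norm. Her gain is therefore controlled by the squared projection of Bob's embedded reports on this subspace. Anonymity makes that projection pure noise, with expected squared norm $O(C)$ even after maximizing over $g$.

**Implications of Proposition 1.**

**1. The guarantee holds for each batch.** The proof bounds the expected gain conditionally on all the signals. The i.i.d. assumption is used only for the margin.

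**2. Comparison with CA.** Let $\Delta$ be $U$ minus the product of its marginals. In the limit, CA pays $\|\Delta\|_1/2$, where $\|\cdot\|_1$ is the entrywise norm. Khintchine's inequality gives $\kappa(U)\ge\|\Delta\|_1/\sqrt{2C}$, and $\kappa(U)=\|\Delta\|_1$ when $\Delta$ has rank one. Suppose the gain from lying must be at most a fraction $\theta$ of the truthful payment. The bound for CA then asks for $\tilde O(C^3/(\theta^2\|\Delta\|_1^2))$ tasks. Proposition 1 asks for $O(C/(\theta\kappa(U)^2))$, which is $O(C^2/(\theta\|\Delta\|_1^2))$ on every dependent prior.

### 3.3 A Lower Bound for Every Mechanism

A prior has *$r$ latent classes* if the signals are independent given a variable with $r$ values, as in the model of Dawid and Skene (1979). Write $U^\circ$ for the garbling of $U$ in which Alice always reports label 1. The margin at $U$ is at most $F(U)-F(U^\circ)$.

**Proposition 2.** *Let $C\ge3$, $n\ge1$ and $\epsilon\in(0,1]$. For every $\epsilon$-truthful mechanism and every prior $U$ with $r$ latent classes, where $2\le r\le C-1$,*
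$$F(U)-F(U^\circ)\le K\epsilon\Big(1+\frac nC\Big)\log^4\Big(\frac{n+C}{\epsilon}\Big)\log r.$$
*The same bound holds if Bob's alphabet is any finite set.*

The last statement covers any number of peers, since Bob can stand for all of them.

**Proof Sketch.** Consider two labels in use and a third that is unused. Move a fraction $\alpha$ of the first and a fraction $\beta$ of the second to the third. If $\alpha=0$ or $\beta=0$, the move can be undone, so the payment changes by at most $\epsilon$. The expected payment is analytic, so for small moves its change is of order $\alpha\beta$, up to $O(\epsilon)$. This remains true for slightly negative $\beta$, where the formula still defines a distribution. But that distribution is more informative than the original. Thus a small gain in information earns almost nothing.

If the three labels have mass $O(1/C)$, about $1+n/C$ such steps lead from merged labels to separated ones. Treating the triples one at a time would lose a factor $C$. Instead, we turn the argument into an inequality between two mixtures and apply it to all triples at once. A simultaneous garbling of all triples costs only one $\epsilon$.

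Propositions 1 and 2 together give the sample complexity.

**Proposition 3.** *Fix $\kappa_0\in(0,1]$. Let $N(C,\epsilon)$ be the least $n$ for which some $\epsilon$-truthful mechanism has margin at least $\kappa_0^2/2$ at every prior with $\kappa(U)\ge\kappa_0$. There are $c_1,c_2>0$, depending only on $\kappa_0$, such that for all $C\ge3$ and $\epsilon\in(0,1]$ with $\epsilon\log^4(C/\epsilon)\le c_1$,*
$$\frac{c_1C}{\epsilon\log^4(C/\epsilon)}\le N(C,\epsilon)\le\frac{c_2C}{\epsilon}.$$
*The same bounds hold for jointly $\epsilon$-truthful mechanisms.*

**Implications of Propositions 2 and 3.**

**1. Assuming full rank does not help.** The function $F$ is continuous, and priors of full rank and full support are dense. For $\kappa_0<1$, the lower bound therefore remains valid if truthfulness and the margin are required only at such priors.

**2. Larger payments help little.** If payments lie in $[0,B]$ and $\epsilon\le B$, apply Proposition 2 to $M/B$. The only change is that the logarithm becomes $\log(B(n+C)/\epsilon)$.

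**3. Estimators of mutual information.** Song and Ermon (2020) propose data processing as a self-consistency test for such estimators. Take any estimator with range $[0,B]$ that uses $n$ real-valued pairs, and suppose its expectation satisfies data processing in the first argument up to $\epsilon\le B$. Restrict it to $C=n+2$ values. By Proposition 2, its expectations when $X=Y$ is a uniform bit and when $X$ is replaced by a constant differ by at most $K\epsilon\log^4(4Bn/\epsilon)$. So an estimator with range polynomial in $n$ that separates these cases by a constant must fail the test by $\Omega(1/\log^4n)$ on some distribution.

## 4 Conclusion

With bounded payments and at least three labels, approximately truthful peer prediction takes $\tilde\Theta(C/\epsilon)$ tasks. The rate is the same for one agent using a consistent strategy as for two agents using arbitrary anonymous strategies.

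Our bounds differ by a factor $\log^4(C/\epsilon)$, and the lower bound is informative only when $\epsilon$ is below an inverse polylogarithm of $C$. It is a worst-case bound whose proof uses priors with rare labels, so restricted families of priors may allow fewer tasks. We have not determined the optimal dependence on the strength $\kappa_0$.

## 5 Supplement: Proofs for the Propositions

We first state the standard results that we use. The first is the positive semidefinite case of Grothendieck's inequality.

**Lemma 1** (see Nesterov, 1998). *If $H\in\mathbb R^{C\times C}$ is positive semidefinite and $g_1,\dots,g_C$ are vectors of Euclidean norm at most one, then*
$$\sum_{j,j'}H_{jj'}\langle g_j,g_{j'}\rangle\le\frac\pi2\max_{u\in\{\pm1\}^C}u^{\mathsf T}Hu.$$

For $z\in\mathbb C$, put $\chi(z)=|z|+|1-z|-1$. This function is convex and vanishes on $[0,1]$. Let $\mathcal E_\tau=\{z:1+\chi(z)\le\cosh\tau\}$, a filled ellipse with foci $0$ and $1$. Let $\mathrm{Ch}_j(z)$ be the Chebyshev polynomial of degree $j$ evaluated at $2z-1$.

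**Lemma 2.** *Let $q$ be a polynomial of degree at most $d$, and let $\|q\|$ be its maximum modulus on $[0,1]$.*

*(a) $\|q'\|\le2d^2\|q\|$.*

*(b) $|q(z)|\le e^2\|q\|$ whenever $|z|\le d^{-2}$.*

*(c) $|\mathrm{Ch}_j|\le e^{j\tau}$ on $\mathcal E_\tau$. If $q=\sum_jc_j\mathrm{Ch}_j$ and $|q|\le B$ on $\mathcal E_\tau$, then $|c_j|\le2Be^{-j\tau}$.*

Part (a) is Markov's inequality. Part (b) follows by applying (a) repeatedly to the Taylor coefficients at zero. For part (c), see Trefethen (2013, Chapter 8).

### 5.1 Proof of Proposition 1

For $x\in[C]^n$, let $\mathfrak S_x$ be the group of permutations of the tasks that fix $x$. Let $A_x$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are constant on each level set of $x$. For $u\in\{\pm1\}^C$, write $u(y)=(u_{y_t})_{t\le n}$.

**Lemma 3.** *Fix $x,y\in[C]^n$ and let $Y=\sigma y$, where $\sigma$ is uniform in $\mathfrak S_x$. Let $\Pi$ be a fixed orthogonal projection of rank at most $C$ with $\Pi A_x=0$. Then*
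$$\mathbb E\max_{u\in\{\pm1\}^C}\|\Pi u(Y)\|^2\le12C\log2.$$

*Proof.* Fix $u$ and write $u(Y)=2B-\mathbf 1$ with $B\in\{0,1\}^n$. On each level set of $x$, the vector $B$ indicates a uniform subset of a fixed size, and these subsets are independent. Hence, for every $S\subseteq[n]$,
$$\mathbb E\prod_{t\in S}B_t\le\prod_{t\in S}\mathbb EB_t,$$
and the same holds for $\mathbf 1-B$.

We use the standard argument for negatively correlated variables (Panconesi and Srinivasan, 1997). For a vector $a\ge0$, expand $e^{\langle a,B\rangle}=\prod_t(1+(e^{a_t}-1)B_t)$. All coefficients are nonnegative, so the expectation is at most its value for independent coordinates. Hoeffding's lemma then gives
$$\mathbb Ee^{\langle a,B-\mathbb EB\rangle}\le e^{\|a\|^2/8}.$$
For $a\le0$, apply the same argument to $\mathbf 1-B$. For general $a$, split it into its positive and negative parts. Cauchy–Schwarz gives the bound $e^{\|a\|^2/4}$. Thus $Z=u(Y)-\mathbb Eu(Y)$ satisfies $\mathbb Ee^{\langle a,Z\rangle}\le e^{\|a\|^2}$ for all $a$.

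The vector $\mathbb Eu(Y)$ is constant on the level sets of $x$, so $\Pi u(Y)=\Pi Z$. With $\xi$ an independent standard Gaussian vector,
$$\mathbb Ee^{\|\Pi Z\|^2/8}=\mathbb Ee^{\langle\Pi\xi,Z\rangle/2}\le\mathbb Ee^{\|\Pi\xi\|^2/4}\le2^{C/2}.$$
Sum over the $2^C$ choices of $u$ and apply Jensen's inequality. The expected maximum is at most $8\log2^{3C/2}$. ∎

**Lemma 4.** *Fix $x,y\in[C]^n$. If the law of $X'\in[C]^n$ is invariant under $\mathfrak S_x$, then*
$$\mathbb E\Psi(X',y)\le\Psi(x,y)+27C/n.$$

*Proof.* The payment is unchanged when both of its arguments are permuted in the same way. Let $Y=\sigma y$, with $\sigma$ uniform in $\mathfrak S_x$ and independent of $X'$. Then
$$\mathbb E\Psi(X',y)=\mathbb E\Psi(X',Y),\qquad\Psi(x,Y)=\Psi(x,y).$$

Condition on $X'=x'$. Let $\Pi$ be the orthogonal projection onto the range of $(I-A_x)A_{x'}$. It has rank at most $C$, and $\Pi A_x=0$.

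Take any $\lambda,f,g$. Let $\mathbf F$ and $\mathbf G$ be the matrices with rows $f(x'_t)$ and $g(Y_t)$. Put $\Xi=(I-A_x)\mathbf F$, so that $\Pi\Xi=\Xi$. The rows of $A_x\mathbf F$ are averages of points in the unit ball. They therefore equal $f_0(x_t)$ for an admissible map $f_0$. The matrices $\mathbf F$ and $A_x\mathbf F$ have the same column means, and in Frobenius norm $\|\mathbf F\|^2=\|A_x\mathbf F\|^2+\|\Xi\|^2$.

It follows that the objective in (2) at $(x',Y;\lambda,f,g)$ equals the objective at $(x,Y;\lambda,f_0,g)$ plus
$$\frac1n\Big(2\lambda\langle\Xi,\Pi\mathbf G\rangle-\frac{\lambda^2}2\|\Xi\|^2\Big)\le\frac2n\|\Pi\mathbf G\|^2.$$

Let $h_j\in\mathbb R^n$ indicate the tasks with $Y_t=j$, and put $H_{jj'}=h_j^{\mathsf T}\Pi h_{j'}$. Then $H$ is positive semidefinite and $\|\Pi\mathbf G\|^2=\sum_{j,j'}H_{jj'}\langle g(j),g(j')\rangle$. By Lemma 1,
$$\Psi(x',Y)\le\Psi(x,y)+\frac\pi n\max_u\|\Pi u(Y)\|^2.$$
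Take expectations and apply Lemma 3. The claim follows because $12\pi\log2<27$. ∎

*Proof of Proposition 1.* Taking $\lambda=0$ gives $\Psi\ge0$. Cauchy–Schwarz gives $|\operatorname{cov}(f,g)|\le s(f,g)\le1$. So the objective in (2) is at most $(2\lambda-\lambda^2)s(f,g)\le1$.

Condition on the signals $x,y$, and let $X',Y'$ be the reports under anonymous strategies. They are independent, and their laws are invariant under $\mathfrak S_x$ and $\mathfrak S_y$ respectively. Apply Lemma 4 to Alice conditionally on $Y'$, and then to Bob using the symmetry of $\Psi$:
$$\mathbb E\Psi(X',Y')\le\mathbb E\Psi(x,Y')+27C/n\le\Psi(x,y)+54C/n.$$
Averaging over the signals proves joint truthfulness.

Suppose Alice's strategy is anonymous and uninformed. Then $X'$ is exchangeable and independent of $Y'$. Apply Lemma 4 with a constant vector $x$, for which $\Psi(x,\cdot)=0$. The expected payment is at most $27C/n$. The same holds if Bob is uninformed.

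Finally, let $u,u'$ attain $\kappa=\kappa(U)$. Take $f$ and $g$ to be $u$ and $u'$ times a common unit vector, and take $\lambda=\kappa$. Under truthful reports, $s(f,g)=1$ and $\mathbb E\operatorname{cov}(f,g)=(1-1/n)\kappa$. Hence $F(U)\ge\kappa^2-2/n$. Since $C\ge2$, the margin is at least $\kappa^2-28C/n$. ∎

### 5.2 Data Processing on Three Labels

Let $\Omega$ be the set of pairs $\omega=(P,Q)$ of probability vectors on three letters. A column-stochastic $3\times3$ matrix acts by $T\omega=(TP,TQ)$. Define
$$\omega_t=\big((1,0,0),\,(t,1-t,0)\big).$$
Every $\omega\in\Omega$ is a garbling of $\omega_0$, and $\omega_1$ is a garbling of every $\omega\in\Omega$.

For complex vectors $P,Q$ whose coordinates sum to one, put
$$\chi(P,Q)=\max\{\|P\|_1,\|Q\|_1\}-1.$$
For $\mu\ge1$, let $\mathcal V_\mu$ be the set of real polynomials $\phi$ of degree at most $n$ on the affine hull of $\Omega$ such that
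$$|\phi(\omega)|\le e^{\mu\chi(\omega)}\quad\text{for all such complex pairs }\omega.\tag{3}$$
This set is convex. It is compact, because it is a closed subset of a finite-dimensional space and $|\phi|\le1$ on $\Omega$. Define the violation of $\phi$ by
$$v(\phi)=\max_{T,\ \omega\in\Omega}\{\phi(T\omega)-\phi(\omega)\}\ge0.$$

**Lemma 5.** *Let $\mu\ge1$, $\eta\in(0,1/3]$ and $L=\log(\mu/\eta)$. There is a positive integer $\Lambda\le K\mu L^3$ such that*
$$\phi(\omega_0)-\phi(\omega_1)\le\Lambda\,(v(\phi)+\eta)\quad\text{for all }\phi\in\mathcal V_\mu.$$

*Proof.* Note that $L>1$. Put
$$v=v(\phi),\qquad w=v+\eta,\qquad d=\lceil15\sqrt\mu\,L\rceil,\qquad h=\frac1{600d^2}.$$
Let $\Gamma(t)=\phi(\omega_t)$ and $\ell(t)=\log\frac t{1-t}$. Define
$$D=\sup\{\Gamma(s)-\Gamma(t):0<s\le t<1,\ \ell(t)-\ell(s)\le h\}\in[0,2].$$
Steps 1–4 show that $D\le24w$.

**Step 1: a two-parameter family.** Fix $t\in(0,1)$ and define $\omega(\alpha,\beta)=(P,Q)$ by
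$$P=(1-\alpha,\ 0,\ \alpha),\qquad Q=\Big((1-\alpha)t,\ \ \big(1-\tfrac\beta2\big)(1-t),\ \ \alpha t+\tfrac\beta2(1-t)\Big).$$
Let $G(\alpha,\beta)=\phi(\omega(\alpha,\beta))-\Gamma(t)$ and $t_\beta=t+\beta(1-t)/2$.

For $(\alpha,\beta)\in[0,1]^2$, the pair $\omega(\alpha,\beta)$ is a garbling of $\omega_t$, so $G\le v$ on this square. Merging letter 3 into letter 1 maps $\omega(\alpha,\beta)$ to $\omega_{t_\beta}$. Therefore
$$\Gamma(t_\beta)-\Gamma(t)\le G(\alpha,\beta)+v\quad\text{whenever }\omega(\alpha,\beta)\in\Omega,\tag{4}$$
including when $\beta<0$.

Merging letter 3 into letter 2 maps $\omega(0,\beta)$ to $\omega_t$. Together with (4) at $\beta=0$, this gives
$$|G(\alpha,0)|\le v,\qquad|G(0,\beta)|\le v\qquad(\alpha,\beta\in[0,1]).\tag{5}$$

For $\beta\in[0,1]$,
$$\ell(t_\beta)-\ell(t)=\log\Big(1+\frac{\beta(1-t)}{2t}\Big)-\log\Big(1-\frac\beta2\Big)\le\frac{\beta(1-t)}{2t}+\beta\le\frac\beta t.$$
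Cutting $[t,t_\beta]$ into pieces of $\ell$-length at most $h$ shows that $\Gamma(t)-\Gamma(t_\beta)\le D(1+\beta/(th))$. By (4) and the bound $G\le v$,
$$|G(\alpha,\beta)|\le v+D+\frac{D\beta}{th}\quad\text{on }[0,1]^2.\tag{6}$$

**Step 2: reduction to degree $d$.** For complex $\alpha,\beta$, the triangle inequality and the convexity of $\chi$ give
$$\chi(\omega(\alpha,\beta))\le\max\{\chi(\alpha),\chi(\beta/2)\}\le\max\{\chi(\alpha),\chi(\beta)\}.$$
Put $\tau=\mu^{-1/2}\le1$. On $\mathcal E_\tau$ we have $\chi\le\tau^2$. So (3) gives $|G|\le e+1\le4$ on $\mathcal E_\tau\times\mathcal E_\tau$.

Expand $G=\sum_{j,k}c_{jk}\mathrm{Ch}_j(\alpha)\mathrm{Ch}_k(\beta)$. Lemma 2(c), applied in each variable, gives $|c_{jk}|\le16e^{-(j+k)\tau}$. Let $p$ be the sum of the terms with $j,k\le d$. On $\mathcal E_{\tau/2}\times\mathcal E_{\tau/2}$,
$$|G-p|\le\frac{32e^{-d\tau/2}}{(1-e^{-\tau/2})^2}\le512\mu e^{-15L/2}\le\eta.\tag{7}$$
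Since $d^2\ge16\mu$, we have $1+2d^{-2}\le\cosh(\tau/2)$. Hence $\mathcal E_{\tau/2}$ contains $[-d^{-2},1]$.

**Step 3: extrapolation to negative $\beta$.** Define the polynomial
$$R(\alpha,\beta)=\frac{p(\alpha,\beta)-p(\alpha,0)}{\beta},$$
and let $\|R\|$ be its maximum modulus on $[0,1]^2$. Put
$$S=4d^2(2w+D)+\frac D{th}.$$
By (5)–(7), $|\beta R|\le2w+D+D\beta/(th)$ on the square. Hence $|R|\le S$ when $\beta\ge1/(4d^2)$. For smaller $\beta$, Lemma 2(a) gives $|R|\le S+\|R\|/2$. It follows that $\|R\|\le2S$.

Lemma 2(a), now in the variable $\alpha$, gives $|R(\alpha,\beta)-R(0,\beta)|\le4d^2\alpha S$ on the square. Consider the identity
$$p(\alpha,\beta)=p(\alpha,0)-p(0,0)+p(0,\beta)+\beta\big(R(\alpha,\beta)-R(0,\beta)\big).$$
By (5) and (7), each of the first three terms has modulus at most $w$ on the square. Apply Lemma 2(b), in the variable $\beta$, to $p(0,\beta)$ and to $R(\alpha,\beta)-R(0,\beta)$. With (7), we obtain for $\alpha\in[0,1]$ and $\beta\in[-d^{-2},0]$ that
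$$|G(\alpha,\beta)|\le\eta+(2+e^2)w+4e^2d^2\alpha|\beta|S.\tag{8}$$

**Step 4: the bound on $D$.** Let $0<s\le t$ with $\ell(t)-\ell(s)\le h$. Then
$$t-s=s(1-t)\big(e^{\ell(t)-\ell(s)}-1\big)\le2ht(1-t).$$
Choose $\alpha=2h$ and $\beta=-2(t-s)/(1-t)$. Then $t_\beta=s$ and $|\beta|\le4th\le d^{-2}$. The third coordinate of $Q$ is $2ht-(t-s)\ge0$, and all other coordinates of $P$ and $Q$ are nonnegative. So $\omega(\alpha,\beta)\in\Omega$.

Combine (4) and (8), using $\alpha|\beta|\le8th^2$ and $hd^2=1/600$:
$$\Gamma(s)-\Gamma(t)\le11w+128e^2(hd^2)^2(2w+D)+32e^2(hd^2)D\le12w+\frac D2.$$
Taking the supremum over $s$ and $t$ gives $D\le24w$.

**Step 5: summing along the path.** By (3), $|\Gamma(z)|\le e^2$ for complex $z$ within distance $1/\mu$ of $[0,1]$. Cauchy's estimate gives $|\Gamma'|\le e^2\mu$ on $[0,1]$. Thus $\Gamma$ changes by at most $e^2\eta$ on each of $[0,\eta/\mu]$ and $[1-\eta/\mu,1]$. The interval between them has $\ell$-length at most $2L$. Therefore
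$$\Gamma(0)-\Gamma(1)\le2e^2\eta+24w\,(1+2L/h)\le K\mu L^3w.\qquad∎$$

In Lemma 5, the garbling that witnesses the violation depends on $\phi$. The next lemma gives one distribution of witnesses that works for all $\phi$. For a finitely supported signed measure $\rho$, write $\rho(\phi)=\int\phi\,d\rho$.

**Lemma 6.** *In the setting of Lemma 5, there is a finitely supported random pair $(T,\omega)$ with the following property. If $\rho^+$ is the law of $\omega$ and $\rho^-$ is the law of $T\omega$, then*
$$\phi(\omega_0)-\phi(\omega_1)+\Lambda\big(\rho^+(\phi)-\rho^-(\phi)\big)\le\Lambda\eta\quad\text{for all }\phi\in\mathcal V_\mu.\tag{9}$$

*Proof.* The linear functionals $\phi\mapsto\phi(T\omega)-\phi(\omega)$ form a compact subset of a finite-dimensional space. Their convex hull $\mathcal K$ is therefore compact. Lemma 5 says that
$$\max_{\phi\in\mathcal V_\mu}\ \min_{\zeta\in\mathcal K}\ \{\phi(\omega_0)-\phi(\omega_1)-\Lambda\zeta(\phi)\}\le\Lambda\eta.$$
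The objective is affine in each argument, so the minimax theorem lets us exchange the maximum and the minimum. A minimizing $\zeta$ is a finite convex combination of the functionals above. Its weights define the law of $(T,\omega)$. ∎

### 5.3 Merging Many Pairs of Labels at Once

From now on, fix an $\epsilon$-truthful mechanism with $C\ge3$ and $\epsilon\in(0,1]$. Bob's alphabet is any finite set. Put
$$E=\epsilon\Big(1+\frac nC\Big)\log^4\Big(\frac{n+C}\epsilon\Big)\ge\epsilon.$$
The expected payment is the polynomial $F(Z)=\sum_{x,y}M(x,y)\prod_tZ_{x_ty_t}$. Since $0\le M\le1$,
$$|F(Z)|\le\|Z\|_1^n\quad\text{for every complex matrix }Z.\tag{10}$$

**Lemma 7.** *Let $W$ be a prior with $k$ disjoint triples of rows of the form $(a_j,b_j,0)$, where $\|a_j+b_j\|_1\le24/C$ for every $j$. Let $W'$ be obtained by replacing each of these triples by $(a_j+b_j,0,0)$. Then $F(W)\le F(W')+KE$.*

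*Proof.* Take $\mu=\max\{1,24n/C\}$ and $\eta=\epsilon/C\le1/3$, so that $k\eta\le\epsilon$. Let $\Lambda,\rho^+,\rho^-$ be as in Lemma 6.

We say that triple $j$ is in state $(P,Q)$ if its rows are $P_ia_j+Q_ib_j$ for $i=1,2,3$. Rows outside the triples stay as in $W$. Any choice of states in $\Omega$ gives a prior. For a finitely supported probability measure $\nu$ on $\Omega$, let $J(\nu)$ be the expectation of $F$ when the $k$ states are drawn independently from $\nu$.

Write $\delta_0,\delta_1$ for the point masses at $\omega_0,\omega_1$, and put $m_\theta=(1-\theta)\delta_0+\theta\delta_1$. Then $J(m_0)=F(W)$ and $J(m_1)=F(W')$. We use three rules for comparing values of $J$.

*Garbling.* Suppose there is a random pair $(T,\omega)$ with $\omega\sim\nu$ and $T\omega\sim\nu'$. Draw an independent copy for each triple. The $k$ matrices, together with the identity on the other labels, form a single column-stochastic matrix. Apply (1) to each realization and average:
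$$J(\nu')\le J(\nu)+\epsilon.\tag{11}$$

*Exchange.* Fix the states of all triples but one in $\Omega$, and give the remaining triple a complex state $\omega$. The resulting matrix has norm at most $1+(24/C)\chi(\omega)$. By (10), $F$ as a function of this state belongs to $\mathcal V_\mu$. By convexity, so does any average of it over the other states. Replacing $\nu$ by $\nu'$ in one triple at a time gives
$$J(\nu)-J(\nu')\le k\max_{\phi\in\mathcal V_\mu}(\nu-\nu')(\phi).\tag{12}$$

*Continuity.* Since $0\le F\le1$ on priors, coupling the states gives
$$|J(m_\theta)-J(m_{\theta'})|\le k|\theta-\theta'|.\tag{13}$$

Now fix $\theta\in(0,1)$ and put $c=\min\{\theta,(1-\theta)/2\}$. For $i=0,\dots,2\Lambda$, define
$$\nu_i^\pm=\Big(1-\theta-\frac{ic}\Lambda\Big)\delta_0+\Big(\theta-c+\frac{ic}\Lambda\Big)\delta_1+c\rho^\pm.$$
By the choice of $c$, these are probability measures. The last term is the catalyst.

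Garbling the catalyst to $\omega_1$ turns $\nu_0^+$ into $m_\theta$. By (11),
$$J(m_\theta)\le J(\nu_0^+)+\epsilon.$$

For $i<2\Lambda$,
$$\nu_i^+-\nu_{i+1}^-=\frac c\Lambda\big(\delta_0-\delta_1+\Lambda(\rho^+-\rho^-)\big).$$
By (9) and (12), $J(\nu_i^+)\le J(\nu_{i+1}^-)+kc\eta$. Applying the random garbling of Lemma 6 to the catalyst turns $\nu_{i+1}^+$ into $\nu_{i+1}^-$. So (11) gives $J(\nu_{i+1}^-)\le J(\nu_{i+1}^+)+\epsilon$, and therefore
$$J(\nu_i^+)\le J(\nu_{i+1}^+)+2\epsilon.$$

Every state is a garbling of $\omega_0$. Hence $\nu_{2\Lambda}^+$ is obtained from $m_{\theta+c}$ by garbling mass $c$ of the atom at $\omega_0$. By (11),
$$J(\nu_{2\Lambda}^+)\le J(m_{\theta+c})+\epsilon.$$

Adding these inequalities gives
$$J(m_\theta)\le J(m_{\theta+c})+(4\Lambda+2)\epsilon.\tag{14}$$

The step $\theta\mapsto\theta+c$ either doubles $\theta$ or halves $1-\theta$. Starting from $\theta=\eta$, it reaches $\theta\ge1-\eta$ within $2\lceil\log_2(1/\eta)\rceil$ steps. Use (14) for these steps and (13) at the two ends:
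$$F(W)-F(W')\le2\epsilon+2\lceil\log_2(1/\eta)\rceil(4\Lambda+2)\epsilon.$$
Finally, $\Lambda\le K\mu\log^3(\mu/\eta)$ and $1/\eta\le\mu/\eta\le24(n+C)/\epsilon$. The right side is therefore at most $KE$. ∎

### 5.4 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Let $W$ be the joint distribution of the latent class and Bob's signal, padded with zero rows to have $C$ rows. Then $U$ is a garbling of $W$, so $F(U)\le F(W)+\epsilon$.

We reduce the number of nonzero rows to one, in rounds. Each round preserves Bob's marginal and lowers $F$ by at most $KE$. Suppose the current prior $W$ has $r'$ nonzero rows, where $2\le r'\le C-1$.

**Case 1: $r'>C/3$.** Put $k=\min\{C-r',\lceil r'/4\rceil\}$, so that $2\le2k\le r'$. Each of the $2k$ lightest nonzero rows has mass at most
$$\frac1{r'-2k+1}\le\frac4{r'}\le\frac{12}C.$$
Pair these rows, add a distinct zero row to each pair, and apply Lemma 7. The new prior has $r'-k$ nonzero rows. Thus the round either doubles $C-r'$ or multiplies $r'$ by at most $3/4$.

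**Case 2: $r'\le C/3$.** Pair the nonzero rows, leaving one aside if $r'$ is odd. Replace each pair $(a,b)$ by $k_{ab}=\lceil C\|a+b\|_1/6\rceil$ triples $(a/k_{ab},\,b/k_{ab},\,0)$. Each triple has mass at most $6/C$. Including the unpaired row, this uses at most $C/2+3r'/2\le C$ labels. Call the resulting prior $\widetilde W$, and let $\widetilde W'$ be obtained from it by merging as in Lemma 7.

Let $W''$ be the prior in which each original pair is replaced by the single row $a+b$. Then $W$ is a garbling of $\widetilde W$, and $\widetilde W'$ is a garbling of $W''$. Hence
$$F(W)\le F(\widetilde W)+\epsilon\le F(\widetilde W')+KE+\epsilon\le F(W'')+KE+2\epsilon.$$
The prior $W''$ has $\lceil r'/2\rceil\le3r'/4$ nonzero rows.

At most $\log_{4/3}r$ rounds multiply $r'$ by $3/4$ or less. Rounds that double $C-r'$ occur only if $C<3r$, so there are at most $\log_2(3r)$ of them. After $O(\log r)$ rounds, one nonzero row remains, and it equals Bob's marginal. This prior is a garbling of $U^\circ$, so its value is at most $F(U^\circ)+\epsilon$. Summing over the rounds gives $F(U)-F(U^\circ)\le KE\log r$. ∎

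*Proof of Proposition 3.* By Proposition 1, the mechanism $\Psi$ is jointly $\epsilon$-truthful and has the required margin once $n\ge\max\{54C/\epsilon,\,56C/\kappa_0^2\}$. Since $\epsilon\le1$, this proves the upper bound for both notions.

For the lower bound, it suffices to consider $\epsilon$-truthful mechanisms. Take one with the required margin. We may assume $n\le C/\epsilon$, since otherwise the bound holds for any $c_1\le1$. Then $\log((n+C)/\epsilon)\le2\log(C/\epsilon)$.

Let $U$ be the prior under which $X=Y$ is uniform on $\{1,2\}$. It has two latent classes and $\kappa(U)=1$. Proposition 2 gives an absolute constant $K_0\ge1$ such that
$$\frac{\kappa_0^2}2\le K_0\,\epsilon\Big(1+\frac nC\Big)\log^4\Big(\frac C\epsilon\Big).$$
Set $c_1=\kappa_0^2/(4K_0)$. If $\epsilon\log^4(C/\epsilon)\le c_1$, then
$$\frac nC\ge\frac{2c_1}{\epsilon\log^4(C/\epsilon)}-1\ge\frac{c_1}{\epsilon\log^4(C/\epsilon)}.\qquad∎$$

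## References

Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*.

Aznag, A., Bowers, R., Cummings, R., Hartline, J., vonAllmen, M., and Waggoner, B. (2026). Sample complexity of peer prediction. arXiv:2608.16838.

Dasgupta, A. and Ghosh, A. (2013). Crowdsourced judgement elicitation with endogenous proficiency. *WWW*.

Dawid, A. P. and Skene, A. M. (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*.

Frongillo, R. (2026). Joint-task truthfulness of the DMI mechanism. arXiv:2606.19618.

Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*.

Jonathan, D. and Plenio, M. B. (1999). Entanglement-assisted local manipulation of pure quantum states. *Physical Review Letters*.

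Kong, Y. (2020). Dominantly truthful multi-task peer prediction with a constant number of tasks. *SODA*.

Kong, Y. (2022). More dominantly truthful multi-task peer prediction with a finite number of tasks. *ITCS*.

Kong, Y. (2026). Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225.

Kong, Y. and Schoenebeck, G. (2019). An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM Transactions on Economics and Computation*.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.

Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*.

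Panconesi, A. and Srinivasan, A. (1997). Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SIAM Journal on Computing*.

Paninski, L. (2003). Estimation of entropy and mutual information. *Neural Computation*.

Schoenebeck, G. and Yu, F.-Y. (2021). Learning and strongly truthful multi-task peer prediction: A variational approach. *ITCS*.

Shnayder, V., Agarwal, A., Frongillo, R., and Parkes, D. C. (2016). Informed truthfulness in multi-task peer prediction. *EC*.

Song, J. and Ermon, S. (2020). Understanding the limitations of variational mutual information estimators. *ICLR*.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*.

Zhang, Y. and Schoenebeck, G. (2023). Multitask peer prediction with task-dependent strategies. *WWW*.
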